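\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\crit}{\operatorname{crit}}
\newcommand{\Acc}{\operatorname{Acc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\proj}{\operatorname{proj}}

\begin{document}

\title{A Mini-Batch Counterexample to Averaged-Iterate Convergence in Convex Definable Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kong showed that mini-batch subgradient iterates can oscillate forever over an interval of minimizers. We determine when averaging removes this oscillation, for nonincreasing nonsummable stepsizes $\alpha_k=o(1/\log k)$. We construct one pair of convex Lipschitz semialgebraic summands on $\R^{16}$ that defeats averaging for every such sequence with $\alpha_{k+1}/\alpha_k\to1$ and $\sum_k\alpha_k^2=\infty$: from a set of starting points of positive measure, the Polyak--Ruppert averages almost surely accumulate on the whole segment of minimizers. The condition $\sum_k\alpha_k^2=\infty$ is necessary. Piecewise-affine summands, which Kong uses, cannot achieve this. The averages converge almost surely for all convex piecewise-affine problems with a nonempty bounded solution set if and only if either $\sum_k\alpha_k^2<\infty$, or $\sum_m\exp(-c2^m\alpha_{2^m}^2)<\infty$ for every $c>0$. In that class, the only stepsize $(k+1)^{-\gamma}$ with $0<\gamma\le1$ for which averaging can fail is the standard one, $\gamma=1/2$.
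\end{abstract}

\section{Introduction}

The counterexample of Kong \cite{Kong} concerns the problem
\begin{equation}
\min_{w\in\R^d}\Big[J(w):=\frac1n\sum_{i=1}^nf_i(w)\Big]
\end{equation}
and the mini-batch subgradient recursion
\begin{equation}\label{eq:rec}
w_{k+1}=w_k-\alpha_kd_k,\qquad d_k\in\frac1{|B_k|}\sum_{i\in B_k}\partial f_i(w_k),
\end{equation}
in which the $B_k$ are independent and uniform among the nonempty subsets of $\{1,\dots,n\}$. In this paper the summands are convex and Lipschitz, $w_0$ is deterministic, and the selection $d_k$ may be any function of $B_0,\dots,B_k$ that satisfies the inclusion. The stepsizes are deterministic, and we always assume
\begin{equation}\label{eq:step}
\alpha_k\ge\alpha_{k+1}>0,\qquad\sum_k\alpha_k=\infty,\qquad\alpha_k=o(1/\log k).
\end{equation}
Bolte and Pauwels \cite[Remark 12]{BP} had conjectured that bounded iterates converge when the summands are definable. Kong refuted this using one blockwise constant stepsize sequence and the functions
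\begin{equation}\label{eq:kong}
\phi(x)+x,\qquad\phi(x)-x,\qquad\text{where }\phi(x):=\max\{|x|-1,0\}.
\end{equation}

When the steps are not square-summable, the usual output of the method is an average such as $\bar w_k:=\frac1k\sum_{l<k}w_l$. As we will see, Kong's example does not survive this change: its averages converge. We give a convex semialgebraic example that does survive, for all stepsizes \eqref{eq:step} with $\alpha_{k+1}/\alpha_k\to1$ and $\sum_k\alpha_k^2=\infty$. In it, the small oscillations of the iterates around the solution set run a finite automaton with two timers. The automaton uses the sampling noise to carry the iterate to one end of a segment of minimizers, holds it there for much longer than the whole preceding run, and then reverses. We also find exactly which stepsizes admit a piecewise-affine counterexample with a bounded solution set. For $\alpha_k=(k+1)^{-\gamma}$ and a nonempty bounded solution set, the averages behave as follows.
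\begin{center}
\begin{tabular}{lccc}
\toprule
convex Lipschitz summands & $0<\gamma<1/2$ & $\gamma=1/2$ & $1/2<\gamma\le1$\\
\midrule
piecewise-affine & converge & can oscillate & converge\\
semialgebraic & can oscillate & can oscillate & converge\\
\bottomrule
\end{tabular}
\end{center}

The last column is classical \cite{RS}. Standard results on averaging control objective values \cite{NJLS}, assume a unique solution \cite{PJ}, or require square-summable steps \cite{Passty,Bianchi}. Without noise, bounded subgradient sequences of Lipschitz semialgebraic functions converge for decreasing steps of order $1/k$ \cite{LS}, and pathologies are known for nonconvex path-differentiable functions \cite{RZ}. We know of no earlier convex definable example whose averages oscillate for $\gamma<1/2$, and no earlier exact criterion for the piecewise-affine class.

Several ingredients are borrowed. Li \cite{Li} and Li and Hu \cite{LH} use stable cycles of the rescaled iterates $w_k/\alpha_k$ to obtain convergence to nonminimizing points, and the device of making consecutive cycle points orthogonal appears in \cite{Li}. Noise-induced motion along a set of minimizers is studied in \cite{LWA}. Our timers imitate Bowen's heteroclinic example of divergent time averages \cite{Takens}. Lemma~\ref{lem:cycling} is a form of the perceptron cycling theorem \cite{BL} and of the Lipschitz estimate for reflection in polyhedra \cite{DI,KV}.

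\vspace*{1em}
\noindent\textit{Notation}. We write $\crit_J$ for the set of minimizers of $J$, $\Acc$ for the set of accumulation points of a sequence, and $\proj_S$ for the Euclidean projection onto $S$. Let $f_B:=|B|^{-1}\sum_{i\in B}f_i$, let $G>0$ be a Lipschitz constant of all summands, and put
\[
\cF_k:=\sigma(B_0,\dots,B_{k-1}),\qquad t_k:=\sum_{l<k}\alpha_l^2 .
\]

\noindent\textit{Organization}. The example and both theorems appear in Section~\ref{sec:main}. The theorems are proved in Sections~\ref{sec:proof1} and~\ref{sec:proof2}, and Section~\ref{sec:end} discusses their scope.

\section{Construction and main results}\label{sec:main}

We build the objective as a maximum of convex pieces, identify its minimizers, and then state the results.

Write $w=(x,z,u,v)\in\R\times\R\times\R^{12}\times\R^2$. The coordinate $x$ runs along the solution set and $z$ receives the noise. The vector $u=(u^j)_{j\in\mathbb Z/12}$ stores the state of the automaton, and $v=(v^+,v^-)$ holds the timers. Let $\{e_j\}$ be the standard basis of $\R^{12}$, and fix $\eps:=10^{-4}$. Set $\sigma_j=+1$ if $j\equiv0,1\pmod4$ and $\sigma_j=-1$ otherwise. For even $j$ let $M_jv:=v$, and for odd $j$ let $M_jv$ be $v$ with its coordinate $v^{\sigma_j}$ doubled. Define
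\begin{align*}
H(z,c)&:=\max_{|s|\le1}\,(sz-cs^2),\\
N_j(u,v)&:=\max\big\{\langle g,(u,M_jv)\rangle:\ g\in\R^{12}\times\R^2,\ \|g\|\le1,\ g^j\ge4/5\big\},\\
p_{j,i,b}&:=\sqrt{1-b^2\eps^4}\;e_{j+i}+b\eps^2e_j .
\end{align*}
For $c>0$, we have $H(z,c)=z^2/(4c)$ if $|z|\le2c$ and $H(z,c)=|z|-c$ otherwise. The \emph{pieces of index $j$} are the functions
\[
N_j(u,v)-\langle p_{j,i,b},u\rangle+R(x,z,v),
\]
with the following data.
\begin{center}
\begin{tabular}{llccl}
\toprule
$j$ & name & $i$ & $b$ & $R$\\
\midrule
even & idle & 4 & 2 & $H(z,1)$\\
even & push & 4 & 1 & $H(z,4+\sigma_jx)$\\
even & arrive & 1 & 0 & $H(z,1)+\sigma_jx-1$\\
odd & wait & 4 & 0 & $H(z,1)$\\
odd & leave & 1 & 1 & $H(z,1)+\eps|v^{\sigma_j}|$\\
\bottomrule
\end{tabular}
\end{center}
Let $J$ be the maximum of these thirty pieces and of one more piece, $P_0:=H(z,1)+2\phi(x)$. A piece is \emph{active} where it equals $J$. The summands are
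\begin{equation}\label{eq:summands}
f_1(w):=J(w)+z,\qquad f_2(w):=J(w)-z .
\end{equation}
Each piece is the maximum of a compact semialgebraic family of affine functions. Hence $f_1$ and $f_2$ are convex, Lipschitz, and semialgebraic.

We claim that, with $w^\star:=(1,0,0,0)$,
\[
\crit_J=[-w^\star,w^\star].
\]
Indeed, $J\ge P_0\ge0$, and $J$ vanishes on this segment. If $J(w)=0$, then $P_0(w)=0$, so $z=0$ and $|x|\le1$. Put $y:=(u,M_1v)$. For $j\in\{1,5,9\}$ we have $N_j\ge\frac45u^j+\frac35(\|y\|^2-(u^j)^2)^{1/2}$. The three corresponding wait pieces therefore sum to at least $(\frac35\sqrt2-\frac15\sqrt3)\|y\|$, which forces $y=0$.

An \emph{averaging scheme} is a sequence $\tilde w_k=\sum_{l\le k}\lambda_{k,l}w_l$ of convex combinations, possibly with random weights, such that
\begin{equation}\label{eq:scheme}
\lim_{\delta\downarrow0}\ \limsup_{k\to\infty}\sum_{l\le\delta k}\lambda_{k,l}=0 .
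\end{equation}
Examples are $\bar w_k$, weights proportional to $(l+1)^r$ with $r>-1$, averages over a fixed final fraction of the run, exponential moving averages with a fixed parameter, and the last iterate.

\begin{theorem}\label{thm:one}
Let $\{\alpha_k\}$ satisfy \eqref{eq:step}, $\alpha_{k+1}/\alpha_k\to1$, and $\sum_k\alpha_k^2=\infty$. There is a nonempty open set $U\subset\R^{16}$, depending on the stepsizes, with the following property. For almost every $w_0\in U$, the summands \eqref{eq:summands} are differentiable at every iterate of \eqref{eq:rec}. Almost surely, the iterates are bounded and there are times $S_m\le T_m<S_{m+1}$ with
\begin{equation}\label{eq:rests}
\frac{T_m}{S_m}\to\infty,\qquad\max_{S_m\le k\le T_m}\|w_k-(-1)^mw^\star\|\to0 .
\end{equation}
On this event, every averaging scheme accumulates at both $w^\star$ and $-w^\star$, and $\Acc(\{\bar w_k\})=\crit_J$.
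\end{theorem}

Square-summable steps make the iterates themselves converge (Lemma~\ref{lem:dist}). So, among stepsizes \eqref{eq:step} with $\alpha_{k+1}/\alpha_k\to1$, averaging does not enlarge the set of stepsizes that guarantee convergence on convex Lipschitz semialgebraic problems with a nonempty bounded solution set. On piecewise-affine problems it does, and the stepsizes gained are those with
\begin{equation}\label{eq:mix}
\sum_{m\ge0}\exp\big(-c\,2^m\alpha_{2^m}^2\big)<\infty\qquad\text{for every }c>0 .
\end{equation}

\begin{theorem}\label{thm:two}
Let $\{\alpha_k\}$ satisfy \eqref{eq:step}.
\begin{itemize}
\item[(a)] Suppose that $\sum_k\alpha_k^2<\infty$ or that \eqref{eq:mix} holds. Let $f_1,\dots,f_n$ be convex and piecewise-affine on $\R^d$, with $\crit_J$ nonempty and bounded. For every $w_0$ and every selection, almost surely, the empirical measures of $w_0,\dots,w_{k-1}$ converge weakly and $\bar w_k$ converges to a minimizer.
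\item[(b)] Suppose that both conditions fail. For the summands \eqref{eq:kong}, every $w_0$, and every selection, the sequence $\{\bar w_k\}$ almost surely has no limit.
\end{itemize}
\end{theorem}

\begin{remark}
Condition \eqref{eq:mix} has the form of Prokhorov's criterion for the strong law \cite{Prokhorov}. It holds if $k\alpha_k^2/\log\log k\to\infty$ and fails if $k\alpha_k^2=O(\log\log k)$. The stepsizes of \cite{Kong} have $k\alpha_k^2$ of order $\log k$, so the averages in that example converge.
\end{remark}

\section{Proof of Theorem~\ref{thm:one}}\label{sec:proof1}

We show that the iterates follow the automaton, that each of its phases ends, and that the resting phases are long. The first lemma is standard and applies to any convex Lipschitz summands.

\begin{lemma}[Distance to the minimizers]\label{lem:dist}
If $\crit_J$ is nonempty and bounded, then $D_k:=\dist(w_k,\crit_J)\to0$ almost surely. If also $\sum_k\alpha_k^2<\infty$, then $\{w_k\}$ converges almost surely.
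\end{lemma}

\begin{proof}
Let $\pi_k:=\proj_{\crit_J}(w_k)$ and $Y_k:=(f_{B_k}(w_k)-f_{B_k}(\pi_k))/D_k$, with $Y_k:=0$ if $D_k=0$. Then $|Y_k|\le G$ and $D_{k+1}^2\le D_k^2-2\alpha_kD_kY_k+G^2\alpha_k^2$. Fix $\delta>0$. By convexity and compactness, there is $\mu>0$ such that $\E[Y_k\mid\cF_k]\ge\mu$ whenever $D_k\ge\delta$. Put $\zeta_k:=\E[Y_k\mid\cF_k]-Y_k$. For large $k$,
\[
D_k\ge\delta\quad\Longrightarrow\quad D_{k+1}\le D_k-\mu\alpha_k/4+\alpha_k(\zeta_k-\mu/2).
\]
By Hoeffding's lemma, $\exp\big(\frac{\mu}{G^2\alpha_k}\sum_{i=k}^l\alpha_i(\zeta_i-\mu/2)\big)$ is a supermartingale in $l$. The probability that the inner sum ever exceeds $\delta$ is thus at most $\exp(-\mu\delta/(G^2\alpha_k))$, which is summable in $k$ by \eqref{eq:step}. Almost surely, this happens for only finitely many $k$. Since $\sum_k\alpha_k=\infty$, we obtain $D_k<\delta$ infinitely often, and then $\limsup_kD_k\le2\delta$.

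For a minimizer $w$ we have $\E[\|w_{k+1}-w\|^2\mid\cF_k]\le\|w_k-w\|^2+G^2\alpha_k^2$. If $\sum_k\alpha_k^2<\infty$, then almost surely $\|w_k-w\|$ converges for all $w$ in a countable dense subset of $\crit_J$, and hence for all minimizers. Take $w$ to be an accumulation point.
\end{proof}

For the rest of this section, the summands are \eqref{eq:summands} and the stepsizes are as in Theorem~\ref{thm:one}. The inclusion in \eqref{eq:rec} reads $d_k\in\partial J(w_k)+(0,\xi_k,0,0)$, where the $\xi_k$ are independent and uniform on $\{-1,0,1\}$. Choose $k_0$ so that
\[
\alpha_k\le1,\qquad\rho_k:=\alpha_k/\alpha_{k+1}\le1+\eps^2\qquad(k\ge k_0).
\]
We say that $w$ is \emph{in state $j$ at time $k$} if
\begin{gather}
|x|\le1,\qquad u\in\R^{12}_{\ge0},\qquad\alpha_k\le\|u\|\le(1+2\eps^2)\alpha_k,\label{eq:Ia}\\
\|u-u^je_j\|\le\eps\alpha_k,\qquad\max\{u^{j+1},u^{j+4}\}\le\eps^2\alpha_k/4,\label{eq:Ib}\\
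0<|v^\pm|\le20\eps\alpha_k,\qquad|v^{\sigma_j}|\le5\eps\alpha_k\ \text{ if $j$ is odd}.\label{eq:Ic}
\end{gather}

\begin{lemma}[One step]\label{lem:step}
Let $w_k$ be in state $j$ at time $k\ge k_0$. Every active piece has index $j$ and is differentiable at $w_k$, and
\[
0<q_k:=1-\alpha_k/N_j(u_k,v_k)\le402\eps^2 .
\]
Suppose that the step uses the gradient of an active piece with parameters $(i,b)$. Then:
\begin{itemize}
\item[(i)] $w_{k+1}$ is in state $j+i$ at time $k+1$, and $\|u_{k+1}\|\le(1+405\eps^2q_k)\alpha_k$.
\item[(ii)] Only push and arrive change $x$. Push increases $\sigma_jx$ by at least $\alpha_kz_k^2/100$, and arrive gives $\sigma_jx_{k+1}\ge1-2\alpha_k$. Idle can be active only if $z_k^2>\eps^2\alpha_k$.
\item[(iii)] Each timer is multiplied by $q_k$, except for $v^{\sigma_j}$ when $j$ is odd. Wait multiplies that timer by $4q_k-3$. Leave can be active only if $|v_k^{\sigma_j}|\ge\frac23\eps\alpha_k$.
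\end{itemize}
\end{lemma}

\begin{proof}
We omit the subscript $k$ and write $\sigma=\sigma_j$. By \eqref{eq:Ia} and \eqref{eq:Ib}, $|u^j-\alpha|\le2\eps^2\alpha$. Hence $u^j>\frac45\|(u,M_jv)\|$, and $N_j=\|(u,M_jv)\|$ near $w$. Since $0<\|M_jv\|^2\le800\eps^2\alpha^2$, we have $\alpha<N_j\le(1+402\eps^2)\alpha$, which gives the bounds on $q$. For each piece of index $j$,
\begin{equation}\label{eq:linear}
-4\eps^2\le\frac{\langle p_{j,i,b},u\rangle}{\eps^2\alpha}-b\le\frac14+4\eps^2 .
\end{equation}
In particular, if two such pieces have parameters $b+1$ and $b$, the term $\langle p,u\rangle$ of the first exceeds that of the second by an amount in $[\frac23,\frac43]\eps^2\alpha$.

If $l\ne j$, every $g$ in the definition of $N_l$ has $|g^j|\le3/5$. Therefore $N_l\le0.61\alpha$, and each piece of index $l$ is at most $H(z,1)+0.7\alpha$. Also $P_0=H(z,1)$. The idle or wait piece of index $j$ is at least $H(z,1)+0.9\alpha$. So only pieces of index $j$ are active. They are differentiable because $v^\sigma\ne0$ and $4+\sigma x>0$.

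\emph{The update of $u$.} With $p=p_{j,i,b}$, we have $u_{k+1}=qu+\alpha p$. Both $u$ and the unit vector $p$ are nonnegative, and $\langle p,u\rangle\le3\eps^2\alpha$. Thus $u_{k+1}\ge0$ and
\[
\alpha^2\le\|u_{k+1}\|^2\le\alpha^2(1+6\eps^2q+2q^2)\le\alpha^2(1+810\eps^2q).
\]
This proves the norm bound in (i) and, as $405q<0.002$, the conditions on $u_{k+1}$ in \eqref{eq:Ia}. The part of $u_{k+1}$ orthogonal to $e_{j+i}$ has norm at most $q\|u\|+2\eps^2\alpha\le\eps\alpha_{k+1}$. The indices $j+i+1$ and $j+i+4$ differ from $j$ and $j+i$ modulo $12$. The corresponding coordinates of $u_{k+1}$ are therefore at most $q\eps\alpha\le\eps^2\alpha_{k+1}/4$. This proves \eqref{eq:Ib} for the new state.

\emph{The update of $x$.} Let $j$ be even and $c:=4+\sigma x\in[3,5]$. The formula for $H$ gives
\[
\min\{z^2,4\}/6\le H(z,1)-H(z,c)\le z^2/4 .
\]
If idle is active, comparison with push yields $z^2/4\ge\frac23\eps^2\alpha$. If push is active, comparison with idle yields $z^2\le8\eps^2\alpha$, and comparison with arrive yields $\sigma x\le1-\frac23\eps^2\alpha$. In that case $\sigma x$ increases by $\alpha z^2/(4c^2)$, which lies between $\alpha z^2/100$ and $\frac29\eps^2\alpha$. If arrive is active, comparison with idle and \eqref{eq:linear} yield $\sigma x\ge1-3\eps^2\alpha$, and $\sigma x$ decreases by $\alpha$. This proves (ii) and $|x_{k+1}|\le1$.

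\emph{The update of $v$.} We have $\alpha\nabla_vN_j=(1-q)M_j^2v$, which gives the multipliers in (iii). A timer multiplied by $q$ stays nonzero and ends with modulus below $5\eps\alpha_{k+1}$. Now let $j$ be odd. If wait is active, then $|v^\sigma|\le\frac43\eps\alpha$, so $0<|v_{k+1}^\sigma|\le5\eps\alpha_{k+1}$. If leave is active, then $|v^\sigma|\ge\frac23\eps\alpha$, the new state is even, and
\[
0<|v_{k+1}^\sigma|=(3-4q)|v^\sigma|+\eps\alpha\le20\eps\alpha_{k+1}.
\]
This proves (iii) and \eqref{eq:Ic} for the new state.
\end{proof}

The piece $P_0$ lets us pass over the first $k_0$ steps, and a null-set argument removes any dependence on the selection.

\begin{lemma}[Initialization]\label{lem:init}
There is a nonempty open set $U$ such that, for almost every $w_0\in U$ and every sequence of batches, $w_{k_0}$ is in state $1$ at time $k_0$ and $J$ is differentiable at every iterate.
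\end{lemma}

\begin{proof}
Put $\alpha:=\alpha_{k_0}$ and $a:=\sum_{k<k_0}\alpha_k$. Let $U$ consist of the points with
\[
1-\alpha/4<x-2a<1,\qquad z>2+2a,
\]
and with $(u,v)$ in the interior of the set allowed by \eqref{eq:Ia}--\eqref{eq:Ic} for $j=1$ and $k=k_0$. This interior contains points near $((1+\eps^2)\alpha e_1,0)$. For such $(u,v)$ and $x\ge1$, every piece other than $P_0$ is at most $H(z,1)+(x-1)+1.1\alpha$. By induction, for $k<k_0$ we have $x_k-1>\frac74\alpha$, $z_k>2$, and $\nabla J(w_k)=\nabla P_0(w_k)=(2,1,0,0)$. So these steps are translations, and $w_{k_0}$ is in state $1$.

From time $k_0$, consider the run that always uses the first active piece in a fixed ordering. By Lemma~\ref{lem:step} and its proof, its $k$th step agrees with one of finitely many analytic maps on the connected open set $\{|x|<4,\ (u,v)\ne0\}$. They are obtained by replacing $N_j$ with $\|(u,M_jv)\|$, $|v^\sigma|$ with $\pm v^\sigma$, and $H$ with one of $z^2/4$, $\pm z-1$, and $z^2/(4(4\pm x))$. At $x=z=0$, as $\|u\|\to\infty$, the Jacobian determinant of each map has a limit of at least $1-\alpha_k/2>0$. Each map is therefore a local diffeomorphism off a null set, so its preimages of null sets are null.

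The function $J$ is differentiable off a null set, and there are countably many finite strings of batches. Hence, for almost every $w_0\in U$, this run meets only points of differentiability. It is then the only solution of \eqref{eq:rec}.
\end{proof}

Fix such a starting point. Lemma~\ref{lem:step} now governs all steps from time $k_0$. Call a maximal time interval spent in even states a \emph{trip}, and one spent in odd states a \emph{rest}. Both are called \emph{phases}. The residue $j\bmod4$ is constant during a phase and increases by one when the phase ends.

\begin{lemma}[Termination of phases]\label{lem:end}
Almost surely, every phase is finite.
\end{lemma}

\begin{proof}
During a rest, each wait step at least doubles $|v^{\sigma_j}|>0$. By \eqref{eq:Ic}, the rest is finite.

Put $r_k:=z_k/\sqrt{\alpha_k}$, and let $I_k$ be the indicator of $\eps/2\le|r_k|\le\eps$. In an infinite trip, $\sigma_jx_k$ is nondecreasing and bounded. By Lemma~\ref{lem:step}(ii), it increases by at least $\eps^2\alpha_k^2/400$ whenever $I_k=1$. It therefore suffices to prove that $\sum_k\alpha_k^2I_k=\infty$ almost surely.

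For $k\ge k_0$ we have $z_{k+1}=z_k-\alpha_k(s_k+\xi_k)$, where $s_k:=\partial_zJ(w_k)$ is $\cF_k$-measurable, has the sign of $z_k$, and satisfies
\[
\min\{|z_k|,2\}/10\le|s_k|\le\min\{|z_k|,1\}.
\]
Choose a smooth function $\chi$ with $\chi(r)=r^2$ for $|r|\le\eps/2$ and $\chi(r)=-|r|$ for $|r|\ge\eps$. Let $\Phi(z,\alpha):=\alpha\chi(z/\sqrt\alpha)$. The increment $\Phi(z_{k+1},\alpha_k)-\Phi(z_k,\alpha_k)$ is $O(\alpha_k^{3/2})$. By Taylor's formula, its conditional mean is
\[
\alpha_k^2\Big[-\chi'(r_k)\frac{s_k}{\sqrt{\alpha_k}}+\frac12\chi''(r_k)\Big(s_k^2+\frac23\Big)\Big]+O(\alpha_k^{5/2}).
\]
The bracket is at least $1/2$ if $|r_k|<\eps/2$, at least $\eps/10$ if $|r_k|>\eps$, and bounded in between. It is thus at least $\eps/10-KI_k$ for a constant $K$.

Both $\Phi$ and $\partial_\alpha\Phi=\chi(r)-r\chi'(r)/2$ are bounded above for $\alpha\le1$. So replacing $\alpha_k$ by $\alpha_{k+1}$ lowers $\Phi$ by at most a constant times $\alpha_k-\alpha_{k+1}$. Summation gives
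\[
K\sum_{k_0\le l<k}\alpha_l^2I_l\ge\Big(\frac\eps{10}-o(1)\Big)t_k+\mathcal M_k-O(1),
\]
where $\mathcal M_k$ is a martingale with increments $O(\alpha_k^{3/2})$. Since $t_k\to\infty$ and $\sum_k\alpha_k^3/t_{k+1}^2<\infty$, martingale convergence and Kronecker's lemma give $\mathcal M_k/t_k\to0$ almost surely. The sum on the left therefore diverges.
\end{proof}

Let $[S_m,T_m]$, $m\ge0$, be the successive rests. The states in rest $m$ have $\sigma_j=(-1)^m$. The next lemma shows that each rest is much longer than everything before it.

\begin{lemma}[Length of the rests]\label{lem:long}
If every phase is finite, then $T_m/S_m\to\infty$.
\end{lemma}

\begin{proof}
Let $W_m:=\{k:T_{m-2}<k<S_m\}$. It consists of a trip, rest $m-1$, and another trip. A late trip moves $x$ by nearly $2$ in steps that tend to zero, so $|W_m|\to\infty$.

We first show that $q_k$ is small on average over $W_m$. The bounds $q_k\le N_j/\alpha_k-1$ and $N_j\le\|u\|+2\|v\|$, together with Lemma~\ref{lem:step}(i), give
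\[
q_{k+1}\le\frac{q_k}2+(\rho_k-1)+\frac{2\|v_{k+1}\|}{\alpha_{k+1}} .
\]
Within one phase, each ratio $|v_k^\pm|/\alpha_k\le1$ is either at least doubled at every step or at least halved at every step. Hence $\sum_{k\in W_m}\|v_k\|/\alpha_k\le12$. Since $\rho_k\to1$, summing the last display shows that the mean $\bar q_m$ of $q_k$ over $W_m$ tends to zero.

Now let $\sigma=(-1)^m$ and $V_k:=|v_k^\sigma|/(\eps\alpha_k)$. This quantity is at most $20$ at the start of $W_m$. By Lemma~\ref{lem:step}(iii), it is multiplied by at most $2q_k$ at each $k\in W_m$ and by at most $4$ at each $k\in[S_m,T_m)$, and $V_{T_m}\ge2/3$. The inequality of arithmetic and geometric means yields
\[
20\,(2\bar q_m)^{|W_m|}\,4^{T_m-S_m}\ge2/3 .
\]
Thus $(T_m-S_m)/|W_m|\to\infty$. Because $|W_m|\ge T_{m-1}-T_{m-2}$, the ratios of successive gaps $T_m-T_{m-1}$ tend to infinity. It follows that $T_{m-2}=o(S_m)$, so $|W_m|/S_m\to1$ and $T_m/S_m\to\infty$.
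\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Lemma~\ref{lem:init} supplies $U$ and differentiability. Lemma~\ref{lem:dist} gives boundedness and $(z_k,u_k,v_k)\to0$. By Lemma~\ref{lem:step}(ii), during rest $m\ge1$ the coordinate $x_k$ is constant and within $2\alpha_{S_m-1}$ of $(-1)^m$. Lemmas~\ref{lem:end} and~\ref{lem:long} now give \eqref{eq:rests}.

By \eqref{eq:scheme}, the weight that $\tilde w_{T_m}$ places on times before $S_m$ tends to zero. Hence $\tilde w_{T_m}-(-1)^mw^\star\to0$. Finally, $\bar w_k$ approaches the segment $\crit_J$, accumulates at both of its ends, and has increments tending to zero. It therefore accumulates at every point of the segment.
\end{proof}

\section{Proof of Theorem~\ref{thm:two}}\label{sec:proof2}

For part (a), we show that the iterates stay close, for all time, to a random walk reflected in the solution set. We then prove an ergodic theorem for that walk. The comparison rests on a deterministic estimate.

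\begin{lemma}[Finitely many directions]\label{lem:cycling}
For each nonempty finite set $\mathcal V\subset\R^d$ of unit vectors there is a constant $L$ with the following property. Let $\delta>0$, and let $\Delta:[0,\infty)\to\R^d$ be locally absolutely continuous, with $\|\Delta(0)\|\le\delta$ and
\[
\dot\Delta(t)\in\operatorname{cone}\{\nu\in\mathcal V:\langle\nu,\Delta(t)\rangle\le\delta\}\quad\text{for almost every }t .
\]
Then $\|\Delta(t)\|\le L\delta$ for all $t$.
\end{lemma}

\begin{proof}
By scaling, take $\delta=1$. Let $W$ range over the subspaces spanned by subsets of $\mathcal V$, including $\{0\}$. Let $\kappa$ be the least nonzero value of $\dist(\nu,W)$ with $\nu\in\mathcal V$. Choose $0=c_0<\dots<c_d$ with $\kappa\sqrt{c_{r+1}-c_r}>1+\sqrt{c_r}$, and put
\[
\Psi(y):=\max_W\big\{\dist(y,W)^2+c_{\dim W}\big\}.
\]
Let $W$, of dimension $r$, attain the maximum, and write $y=y'+y''$ with $y'\in W$ and $y''\perp W$. Comparison with $\{0\}$ gives $\|y'\|^2\le c_r$. For $\nu\notin W$, comparison with $W+\R\nu$ gives $|\langle\nu,y''\rangle|>1+\sqrt{c_r}$. If also $\langle\nu,y\rangle\le1$, then $\langle\nu,y''\rangle\le1+\sqrt{c_r}$, so $\langle\nu,y''\rangle<0$. For $\nu\in W$ we have $\langle\nu,y''\rangle=0$. Taking $y=\Delta(t)$, we obtain $\frac{d}{dt}\Psi(\Delta)=2\langle y'',\dot\Delta\rangle\le0$ almost everywhere. Hence $\|\Delta(t)\|^2\le\Psi(\Delta(0))\le1+c_d$.
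\end{proof}

Let the summands be as in part (a), so that $C:=\crit_J$ is a polytope. If $C$ is a point, Lemma~\ref{lem:dist} suffices. Otherwise, translate so that $0\in C$, and let $E$ be the linear span of $C$. Choose $a_i\in\partial f_i(0)$ with $\sum_ia_i=0$, and let $a_B$ be their average over $i\in B$. The functions
\[
h_B:=f_B-f_B(0)-\langle a_B,\cdot\rangle
\]
are nonnegative and have mean $J-\min J$ over the batches, so they all vanish on $C$. The vectors $\xi_k:=-\proj_E(a_{B_k})$ are independent, identically distributed, bounded, and centered. Let $Q$ be their covariance and $F$ the range of $Q$, which contains all their values.

We use Tanaka's solution of the Skorokhod problem in a convex domain \cite{Tanaka}. For $y\in C$ and a continuous $E$-valued path $g$ with $g(0)=0$, there is a unique continuous $C$-valued path $\Gamma(y,g)=y+g-K$ such that $K(0)=0$, $K$ has locally bounded variation, and $dK/|dK|$ is an outer normal to $C$ at the current point, $|dK|$-almost everywhere. The map $\Gamma$ is continuous for locally uniform convergence. By uniqueness, it respects concatenation and changes of time. By monotonicity of the normal cone $\mathcal N_C$,
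\begin{equation}\label{eq:nonexp}
\|\Gamma(y,g)(t)-\Gamma(y',g)(t)\|\le\|y-y'\| .
\end{equation}
For linear $g$, the path $\Gamma(y,g)$ is the Lipschitz solution of $\dot y\in\dot g-\mathcal N_C(y)$ \cite{Brezis}.

The \emph{reflected walk started at time $k$} is given by $y_k:=\proj_C(w_k)$ and
\[
y_{l+1}:=\Gamma(y_l,\,t\mapsto t\xi_l)(\alpha_l)\qquad(l\ge k).
\]

\begin{lemma}[Comparison for all time]\label{lem:shadow}
There is a constant $L$ such that, for every $k$, the reflected walk started at time $k$ satisfies
\[
\sup_{l\ge k}\|w_l-y_l\|\le L\delta_k,\qquad\delta_k:=\sup_{l\ge k}\,(D_l+G\alpha_l).
\]
\end{lemma}

\begin{proof}
Give step $l$ the duration $\alpha_l$. Interpolate $w$ linearly and $y$ by its reflected path, and put $\Delta:=w-y$. Since $E^\perp\subset\mathcal N_C(y)$, during step $l$ we have
\[
\dot\Delta\in-\partial h_{B_l}(w_l)+\mathcal N_C(y).
\]
The set $\partial h_{B_l}(w_l)$ is the convex hull of the slopes $\eta$ of the active affine pieces. Each of them satisfies $\langle\eta,w_l-y\rangle\ge h_{B_l}(w_l)-h_{B_l}(y)\ge0$, so $\langle-\eta,\Delta\rangle\le G\alpha_l\|\eta\|$. Next, fix a finite description of $C$ by linear inequalities. The cone $\mathcal N_C(y)$ is generated by the unit normals $\nu$ of the active inequalities, and these satisfy $\langle\nu,\Delta\rangle\le\dist(w,C)\le\delta_k$. Apply Lemma~\ref{lem:cycling} to the finite set of all these normals and all vectors $-\eta/\|\eta\|$ with $\eta\ne0$.
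\end{proof}

The covariance $Q$ may be degenerate, so the limiting reflected Brownian motion may have many invariant measures. Let $\beta$ be a Brownian motion with covariance $Q$. For Lipschitz $\varphi:C\to\R$, define
\[
\Pi_t\varphi(y):=\E\,\varphi(\Gamma(y,\beta)(t)),\qquad A_\tau\varphi:=\frac1\tau\int_0^\tau\Pi_t\varphi\,dt .
\]
Then $\{\Pi_t\}$ is a Markov semigroup, and by \eqref{eq:nonexp} it does not increase Lipschitz constants. Call a nonempty closed set $S\subset C$ \emph{invariant} if $\Gamma(y,g)$ stays in $S$ for all $y\in S$ and all continuous $F$-valued $g$ with $g(0)=0$. By compactness and Zorn's lemma, every invariant set contains a minimal one.

\begin{lemma}[Limiting means]\label{lem:mean}
As $\tau\to\infty$, $A_\tau\varphi$ converges uniformly to a Lipschitz function $A\varphi$. This function is constant on each minimal invariant set, and its maximum over $C$ is attained on one of them.
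\end{lemma}

\begin{proof}
We have $\|\Pi_tA_\tau\varphi-A_\tau\varphi\|_\infty\le2t\|\varphi\|_\infty/\tau$. The Arzel\`a--Ascoli theorem therefore gives a subsequential uniform limit $\psi$ with $\Pi_t\psi=\psi$ for all $t$. For every $s>0$,
\[
\|A_\tau\varphi-\psi\|_\infty\le\|A_\tau\varphi-A_\tau A_s\varphi\|_\infty+\|A_s\varphi-\psi\|_\infty\le\frac{2s\|\varphi\|_\infty}\tau+\|A_s\varphi-\psi\|_\infty ,
\]
so the whole family converges.

Let $y$ maximize $\psi$ over an invariant set $S$. Then $\psi(\Gamma(y,\beta)(t))=\psi(y)$ almost surely. The law of $\beta$ has full support among continuous $F$-valued paths from $0$, and $\Gamma$ is continuous. So the equality holds with any such path in place of $\beta$, and the maximizers of $\psi$ over $S$ form an invariant set. Apply this to a minimal set $S$ and to $S=C$.
\end{proof}

Condition \eqref{eq:mix} enters in the next lemma.

\begin{lemma}[Averages of the reflected walk]\label{lem:ergodic}
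Assume \eqref{eq:mix}. For every starting time $k_1$ and every Lipschitz $\varphi$, the averages $\frac1k\sum_{l=k_1}^{k-1}\varphi(y_l)$ converge almost surely.
\end{lemma}

\begin{proof}
We first prove that, almost surely,
\begin{equation}\label{eq:sandwich}
\limsup_k\frac1k\sum_{l=k_1}^{k-1}\varphi(y_l)\le\limsup_kA\varphi(y_k).
\end{equation}
Fix $\delta>0$ and $\tau\ge1$ with $\|A_\tau\varphi-A\varphi\|_\infty\le\delta$. Put $\ell(k):=\lceil\tau/\alpha_k^2\rceil$. There is $\theta\in(0,1)$ such that, whenever $\alpha_k\le\theta$ and $\alpha_{k+\ell(k)}\ge(1-\theta)\alpha_k$,
\begin{equation}\label{eq:donsker}
\bigg|\E\Big[\frac1{\ell(k)}\sum_{l=k}^{k+\ell(k)-1}\varphi(y_l)\,\Big|\,\cF_k\Big]-A_\tau\varphi(y_k)\bigg|\le\delta .
\end{equation}
Otherwise, take violations with $\theta\to0$ along which the values of $y_k$ converge. By Donsker's theorem for triangular arrays, the polygonal paths with increments $\alpha_l\xi_l$ and time step $\tau/\ell(k)$ converge in law to $\beta$ on $[0,\tau]$. The continuity of $\Gamma$ then gives a contradiction.

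Starting from an index $k\ge k_1$ with $\alpha_k\le\theta$, divide time into consecutive blocks $[k,k+\ell(k))$. Condition \eqref{eq:mix} and monotonicity imply $k\alpha_k^2\to\infty$. So every block that starts by time $k$ has length at most $2\tau/\alpha_k^2=o(k)$. Call a block \emph{irregular} if $\alpha_{k+\ell(k)}<(1-\theta)\alpha_k$ at its initial index $k$. The initial stepsizes of successive irregular blocks decrease geometrically. Those that start by time $k$ therefore have total length at most $2\tau/(\theta\alpha_k^2)=o(k)$.

Sum $\varphi(y_l)$ over each block and subtract the conditional mean at the start of the block. This gives martingale differences bounded by $2\|\varphi\|_\infty$ times the block length. The squared lengths of the blocks completed by time $2^m$ sum to at most $2^{m+1}\tau/\alpha_{2^m}^2$. By the maximal Azuma--Hoeffding inequality, the martingale exceeds $\delta2^m$ by that time with probability at most $\exp(-c2^m\alpha_{2^m}^2)$, where $c>0$ does not depend on $m$. By \eqref{eq:mix}, this almost surely happens for only finitely many $m$. Combining this with \eqref{eq:donsker} proves \eqref{eq:sandwich} up to an error $4\delta$, and $\delta$ is arbitrary.

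Let $\varphi_0$ be the distance to the union of the minimal invariant sets. Then $A\varphi_0$ vanishes on these sets, so it vanishes on $C$ by Lemma~\ref{lem:mean}. By \eqref{eq:sandwich}, $\liminf_k\varphi_0(y_k)=0$ almost surely. Thus, for each $\delta>0$, the walk comes within $\delta$ of some minimal invariant set. By \eqref{eq:nonexp}, it stays within $\delta$ of that same set forever. Since $A\varphi$ is Lipschitz and constant on that set, $\{A\varphi(y_k)\}$ is a Cauchy sequence. Apply \eqref{eq:sandwich} to $\varphi$ and $-\varphi$.
\end{proof}

For part (b), we show that the iterates repeatedly stay on one side of the interval for a fixed fraction of the elapsed time.

\begin{lemma}[One-sided windows]\label{lem:window}
Suppose that $\sum_k\alpha_k^2=\infty$ and that \eqref{eq:mix} fails, and let the summands be \eqref{eq:kong}. There is $\delta>0$ such that, with $b_m:=\lceil(1+\delta)2^m\rceil$, almost surely $w_l\ge1/2$ throughout $[2^m,b_m]$ for infinitely many $m$. The same is true with $w_l\le-1/2$.
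\end{lemma}

\begin{proof}
Here $w_{l+1}=w_l+\alpha_l\xi_l-\alpha_l\eta_l$, where the $\xi_l$ are independent and uniform on $\{-1,0,1\}$ and $\eta_l\in\partial\phi(w_l)$. Put $Z_k:=\sum_{l<k}\alpha_l\xi_l$. Say that an integer interval $[a,b]$ has \emph{duration} $t_b-t_a$, and call it \emph{rising} if
\[
|Z_l-Z_a-3(t_l-t_a)|\le1/16\qquad(a\le l\le b).
\]
By Donsker's theorem and the full support of Wiener measure, there is $p\in(0,1)$ such that every sufficiently late interval of duration at most $2$ is rising with probability at least $p$.

We have $\eta_l\le0$ unless $w_l\ge1$, in which case $w_{l+1}\ge1-2\alpha_l\ge7/8$ for large $l$. On a rising interval, $Z$ never falls by more than $1/8$. Considering the last visit to $[1,\infty)$ before time $l$, we obtain
\begin{equation}\label{eq:rising}
w_l\ge\min\{w_a+Z_l-Z_a,\ 3/4\}\qquad(a\le l\le b).
\end{equation}
In particular, $w_b\ge3/4$ if $w_a\ge-2$ and the duration is at least $1$.

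Put $E_m:=2^m\alpha_{2^m}^2$. Choose $c>0$ with $\sum_me^{-cE_m}=\infty$, and then $\delta\in(0,1/4]$ with $\delta\log(1/p)\le c$. For large $m$, let $a_m$ be the largest index such that $[a_m,2^m]$ has duration at least $1$. Then $a_m\to\infty$, and this duration is at most $2$. Cut $[2^m,b_m]$ into consecutive intervals of duration in $[1,2]$, allowing the last to be shorter. There are at most $2+\delta E_m$ of them.

Let $\Omega_m$ be the event that these intervals and $[a_m,2^m]$ are all rising. Then $\Pp(\Omega_m)\ge p^3e^{-cE_m}$. By Lemma~\ref{lem:dist}, $w_{a_m}\ge-2$ for all large $m$. For such $m$, \eqref{eq:rising} shows that $\Omega_m$ implies $w_l\ge1/2$ on $[2^m,b_m]$.

If $E_m\to\infty$, then $a_m\ge\frac34\cdot2^m>b_{m-1}$ for large $m$, so the events $\Omega_m$ are eventually independent. Otherwise, choose a subsequence along which $E_m$ is bounded and the intervals $[a_m,b_m]$ are disjoint. In either case, the second Borel--Cantelli lemma shows that infinitely many $\Omega_m$ occur. Reversing signs gives the other assertion.
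\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
(a) The square-summable case is Lemma~\ref{lem:dist}. Assume \eqref{eq:mix}, and let $\varphi$ be $1$-Lipschitz on $\R^d$. By Lemmas~\ref{lem:shadow} and~\ref{lem:ergodic}, almost surely, the upper and lower limits of $\frac1k\sum_{l<k}\varphi(w_l)$ differ by at most $2L\delta_{k_1}$ for every $k_1$. By Lemma~\ref{lem:dist}, $\delta_{k_1}\to0$ as $k_1\to\infty$, so these averages converge. Since the iterates are bounded, a countable family of test functions gives weak convergence of the empirical measures. The coordinate functions give convergence of $\bar w_k$. Its limit lies in the convex set $C$ because $D_k\to0$.

(b) If $\bar w_k$ converged, the averages of $w_l$ over the windows $[2^m,b_m]$ would converge to the same limit, since their lengths are proportional to $2^m$. Lemma~\ref{lem:window} excludes this almost surely.
\end{proof}

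\section{Concluding remarks}\label{sec:end}

The two theorems describe different obstructions to averaging. In the piecewise-affine class, averaging fails only when the walk on the solution set keeps moving but mixes too slowly. Lemma~\ref{lem:cycling} prevents discretization errors from accumulating, because only finitely many directions are available. The semialgebraic example has curvature of order $1/\alpha_k$ along its iterates. This lets it record the elapsed time in an exponentially small coordinate, so larger stepsizes do not help.

Theorem~\ref{thm:one} has some restrictions. Its starting set depends on the stepsizes, and the condition $\alpha_{k+1}/\alpha_k\to1$ excludes schedules that repeatedly halve the step at once. Logarithmic averaging, with weights proportional to $1/(l+1)$, does not satisfy \eqref{eq:scheme} and is not covered. We have not tried to minimize the dimension. Theorem~\ref{thm:two} needs no ratio condition, but it does not address unbounded solution sets.

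\section*{Statements and Declarations}

This manuscript was written by an AI system, Claude. Its proofs have not been independently refereed.

\end{document}
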